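\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Xg}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\xin}{x_{\mathrm{init}}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\Fan}{\mathtt{Fan}}
\newcommand{\Inc}{\mathtt{In}}
\newcommand{\Shoot}{\mathtt{Shoot}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}

\title{Linear-Time Sampling-based Planning of Shortest Paths,\\
with Error $n^{-1/d}$ up to Logarithms in Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

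\begin{document}
\maketitle

\begin{abstract}
Karaman and Frazzoli showed that a planner making $O(n\log n)$ connection attempts among $n$ random samples can be asymptotically optimal. Their theorem gives no rate of convergence. This paper introduces a single-query planner, DRT$^*$, with lower complexity and a polynomial rate. The results hold in any fixed dimension $d\ge2$, when the cost is path length or the line integral of a positive Lipschitz function. The planner uses $O(n)$ operations and $O(n/\log n)$ collision checks. For arbitrary obstacles, almost surely for all large $n$, its solution costs at most $(1+\delta_n)c^*_{\delta_n}+\delta_n$. Here $\delta_n=O(n^{-1/d}\log^{1+1/d}n)$, and $c^*_\delta$ is the optimal cost over paths that have clearance $\delta$ and end at depth $\delta$ in the goal. Thus the planner is asymptotically optimal. Its error is $O(\delta_n)$ if the free space is a Lipschitz domain, the start is interior, and the goal is convex. Up to logarithmic factors, no planner whose paths end at samples has a better rate on this class, and no algorithm based on collision queries can, in the worst case, find even a feasible path at the same clearance with fewer queries. The planner grows long edges by repeated doubling, and a shortening argument shows that each vertex needs to extend only a bounded number of them.
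\end{abstract}

\section{Introduction}

A basic task in robotics is to move a system from an initial configuration to a goal region without touching any obstacle, preferably along a short path. Shortest paths among explicitly given polygons in the plane can be computed in nearly linear time \citep{HS99}, but the problem is NP-hard among polyhedra in three dimensions \citep{CR87}. Moreover, the obstacles in a configuration space are often known only through a routine that tests points and segments for collision. One therefore settles for approximations. This paper asks how much more work a nearly shortest path requires than a merely feasible one.

\subsection{Sampling-Based Algorithms}

Probabilistic RoadMaps (PRM) \citep{KSLO96} and Rapidly-exploring Random Trees (RRT) \citep{LK01} draw random configurations and join some pairs of them by collision-free segments. Their ability to find a path is governed by its clearance. Suppose some solution stays at distance $\delta$ from the obstacles in the $d$-dimensional unit cube. Then it suffices to place a sample in each free cell of a grid of spacing proportional to $\delta$, and to connect adjacent cells. Feasibility therefore costs $\delta^{-d}$ operations, up to logarithms; see \citet{KKL98} for an analysis of PRM along these lines.

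\subsection{Optimal Motion Planning}

\citet{KF11} called a planner \emph{asymptotically optimal} if the cost of its solution converges almost surely to the optimum. Their main result (Theorems 34--39 there) asserts this property for three algorithms, PRM$^*$, RRG and RRT$^*$, each of which makes $O(n\log n)$ collision checks on $n$ samples. \citet{SJSFP20} found a gap in the argument for RRT$^*$, and proved a guarantee in probability using a larger radius, of order $(\log n/n)^{1/(d+1)}$.

Later work reduced the effort per sample. FMT$^*$ \citep{JSCP15} converges in probability with $O(n)$ collision checks and $O(n\log n)$ operations. Low-dispersion samples allow any number of neighbors that tends to infinity \citep{JIP18}. A bounded number gives a constant-factor approximation \citep{SK20}. The area is surveyed by \citet{GS21}.

Less is known about the accuracy obtained for a given effort. \citet{JSCP15} and \citet{DMB14} bound the probability of exceeding a prescribed error. Informed sampling converges quickly in special situations \citep{GBS18}. The closest general guarantee is Theorem 2 of \citet{JIP18}. For samples of dispersion $D$ and a connection radius $r\in(2D,\delta)$, it gives a path within a factor $1+2D/(r-2D)$ of the shortest path with clearance $\delta$. To make this factor $1+\delta$, their bound calls for about $\delta^{-2d}$ samples and $\delta^{-3d}$ edges. \citet{TSP20} give sample-complexity bounds for guarantees of the same kind. These results use roadmaps that join all pairs within some radius. Theorem~\ref{thm:existing} below shows that, on uniform random samples, no radius brings the size of such a roadmap down to the cost of feasibility.

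Grid methods offer another route. Fast marching \citep{T95,S96} takes nearly linear time in the number of cells, but the classical error bound for monotone schemes with Lipschitz data is the square root of the spacing \citep{CL84}. Theta$^*$ \citep{DNKF10} creates long edges by letting a vertex inherit the parent of a neighbor, and is not guaranteed to find shortest paths.

\subsection{Statement of Contributions}

This paper strengthens the main result of \citet{KF11} in both complexity and accuracy. It does so for single-query problems in a fixed dimension $d\ge 2$, with cost equal to path length or to the line integral of a positive Lipschitz function. The proposed algorithm is called the Dyadic Ray Tree (DRT$^*$). Table~\ref{tab:summary} compares it with existing roadmaps.

First, given a point in each free cell of a grid of spacing $h$, DRT$^*$ makes $O(h^{-d})$ collision checks. For arbitrary obstacles it matches, to within relative and additive error $\delta$, every path of clearance $\delta$, where $\delta$ is of order $h\log(1/h)$ (Theorems~\ref{thm:main} and \ref{thm:complexity}). On $n$ uniform samples it runs in $O(n)$ time and is asymptotically optimal. Its error is almost surely $O(n^{-1/d}\log^{1+1/d}n)$ on \emph{regular} problems, meaning feasible problems with a Lipschitz free space, an interior start and a convex goal (Theorem~\ref{thm:rate}).

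Second, the exponents are the best possible. On a regular problem, a planner whose paths end at samples can be forced to have error of order $n^{-1/d}$ (Theorem~\ref{thm:existing}). Finding any feasible path at clearance $\delta$ takes $\Omega(\delta^{-d})$ collision queries in the worst case (Theorem~\ref{thm:queries}). In this sense, accuracy $\delta$ costs only a polylogarithmic factor more than feasibility. No earlier planner with this property is known to the author.

\begin{table}[ht]
\centering\small
\caption{Summary of results, for fixed $d$. The lower bounds hold with constant probability on one regular problem. The error and work bounds for DRT$^*$ hold with probability tending to one on every regular problem. sPRM joins all pairs within a radius $r$.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Collision checks & Error with $n$ samples & Work for error $\eps$\\
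\hline\hline
PRM$^*$ & $O(n\log n)$ & $\Omega((\log n)^{-2/(d-1)})$ & $\exp(\Omega(\eps^{-(d-1)/2}))$\\
\hline
sPRM, any $r$ & $O(n^2r^d)$ & $\Omega(n^{-1/d}+(nr^d)^{-2/(d-1)})$ & $\Omega(\eps^{-(3d-1)/2})$\\
\hline\hline
DRT$^*$ & $O(n/\log n)$ & $O(n^{-1/d}\log^{1+1/d}n)$ & $O(\eps^{-d}\log^{d+1}(1/\eps))$\\
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Vertices are processed in order of cost, as in Dijkstra's algorithm and FMT$^*$. Extending an edge past its endpoint resembles the parent inheritance of Theta$^*$. Dyadic families of segments appear as beamlets in \citet{DH02}, and were used for planning by \citet{LHT12}. The principle that crossing paths can be shortened goes back to Monge; its quantitative form is due to \citet{M91}, see also \citet[Chapter 8]{V09}. The new step is a pruning rule which uses this principle to keep a bounded number of long edges per vertex, and whose analysis needs no regularity of the obstacles.

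\subsection{Paper Organization}

Section~\ref{sec:prelim} formulates the problem and defines the segments used by the planner. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:analysis} analyzes their optimality and complexity. Section~\ref{sec:concl} concludes. The proof of the main theorem is in the Appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Problem Formulation}

Fix $d\ge2$. The \emph{free space} $\Xf\subseteq[0,1]^d$ is the closure of a nonempty open set. A problem consists of $\Xf$, a point $\xin\in\Xf$, and an open set $\Xg\subseteq\Xf$. A \emph{path} is a continuous map $\sigma:[0,1]\to\R^d$ of finite length. It is \emph{feasible} if it lies in $\Xf$, starts at $\xin$, and ends in the closure of $\Xg$. It has \emph{clearance} $\delta$ if the closed ball of radius $\delta$ around each of its points lies in $\Xf$. This is the strong $\delta$-clearance of \citet{KF11}.

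\begin{assumption}[Cost function]\label{ass:cost}
The cost of a path is $c(\sigma)=\int_\sigma f\,ds$, where $f:\R^d\to[1,\bar f]$ has Lipschitz constant $\Lambda$.
\end{assumption}

This assumption is in force throughout. Path length is the case $f\equiv1$. Any positive Lipschitz function on the cube takes this form after scaling and extension. The cost of the segment from $a$ to $b$ is written $c(a,b)$.

Let $c^*$ be the infimum of the costs of feasible paths. Let $c^*_\delta$ be the infimum over feasible paths $\sigma$ of clearance $\delta$ for which the closed $\delta$-ball around $\sigma(1)$ lies in $\Xg$. An empty infimum is $\infty$.

\begin{definition}[Classes of problems]
A problem is \emph{robustly feasible} if some feasible path has positive clearance. It is \emph{robustly optimal} if, in addition, the infimum of the costs of such paths is $c^*$. It is \emph{regular} if a feasible path exists, $\Xf$ is the closure of a Lipschitz domain, $\xin$ is in the interior of $\Xf$, and $\Xg$ is convex.
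\end{definition}

A problem that has a robustly optimal solution in the sense of \citet{KF11} is robustly optimal in this sense; see Lemma 50 of that paper. Let $Y_n$ be the cost of the best feasible path in the graph that a planner builds from $n$ samples. The planner is \emph{probabilistically complete} if $\mathbb P(Y_n<\infty)\to1$ on robustly feasible problems. It is \emph{asymptotically optimal} if $Y_n\to c^*$ almost surely on robustly optimal problems.

\subsection{Grids and Dyadic Rays}

Given a spacing $h>0$, the \emph{cell} with index $z\in\Z^d$ is $h(z+[-\frac12,\frac12)^d)$. Cells are identified with their indices, and $z(a)$ is the cell containing the point $a$. A finite set $S\subset\Xf$ is \emph{$h$-covering} if it meets every cell that is contained in $\Xf$.

The following parameters depend only on $d$, and have not been optimized:
\begin{equation}\label{eq:param}
T=9d,\qquad K=4dT,\qquad B=40\,T^2K^2,\qquad j_0=\lceil\log_2(8K)\rceil .
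\end{equation}

\begin{definition}[Rays]
A \emph{heading} is one of the $2d$ signed coordinate vectors. A \emph{ray} of heading $e$ and level $j\ge0$ is a pair $(x,y)\in\Z^d\times\Z^d$ such that
\[
e\cdot x\in2^j\Z\qquad\text{and}\qquad e\cdot(y-x)=2^j .
\]
It is \emph{narrow} if $\|y-x\|\le 3d\,2^j+2^{j_0}$. It is \emph{extendable} if $j\ge j_0$ and $e\cdot x\in2^{j+1}\Z$. The \emph{continuations} of an extendable ray $(x,m)$ are the rays
\[
(x,\;2m-x+\xi),\qquad \xi\in\{0,1\}^d,\quad e\cdot\xi=0 ,
\]
which have heading $e$ and level $j+1$.
\end{definition}

If $(x,m)$ is extendable and has level $j$, then $e\cdot m$ is an odd multiple of $2^j$. Hence \emph{all extendable rays with the same heading and the same endpoint have the same level}.

\section{Algorithms}\label{sec:alg}

\subsection{Primitive Procedures}

\paragraph{Sampling:} The samples are independent and uniformly distributed in $\Xf$.

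\paragraph{Collision Test:} $\mathtt{CollisionFree}(a,b)$ reports whether the segment $[a,b]$ lies in $\Xf$.

\paragraph{Representatives:} Given a finite set $S\subset\Xf$, a cell is \emph{occupied} if it meets $S\cup\{\xin\}$. Each occupied cell $z$ is represented by one point $p_z$ of that set lying in it, with $p_{z(\xin)}=\xin$. For occupied cells, write $c[x,y]=c(p_x,p_y)$.

\paragraph{Fan:} For a cell $y$ and a heading $e$, let
\[
\Fan(y,e)=\{y\}\cup\{y+Ke' : e'\text{ is a heading orthogonal to }e\}.
\]
This set has $2d-1$ elements, all with the same $e$-coordinate.

\subsection{Existing Algorithms}

The simplified PRM algorithm (sPRM) with radius $r$ takes $\xin$ and $n$ samples as vertices. It tests each pair at distance at most $r$, and keeps the collision-free pairs as edges. PRM$^*$ is the case $r=\gamma(\log n/n)^{1/d}$, for a constant $\gamma$. FMT$^*$ with radius $r$ returns a subtree of the same graph.

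\subsection{Proposed Algorithm}

DRT$^*$ is given in Algorithm~\ref{alg:drt}. It settles cells in order of cost, and creates edges by \emph{shooting} rays (Algorithm~\ref{alg:shoot}). The shot of a ray $(x,y)$ \emph{succeeds} if $p_x$ can be joined to the representative of every cell in the fan of $y$. All those edges are then offered to the tree. If the ray is extendable, it is also recorded at $y$.

When a cell $m$ is settled, it shoots a fixed collection of short rays. It then examines, for each heading, the rays recorded at $m$. There may be very many of these. The one that reaches $m$ most cheaply is the \emph{leader}. Only rays that start within distance $B$ of the leader's start are continued to twice their length. At level $j$, their directions differ from the leader's by $O(2^{-j})$.

\begin{algorithm}[ht]
Choose the representatives $p_z$ from $S\cup\{\xin\}$\;
$\Cost(z)\leftarrow\infty$ and $\Inc(z,e)\leftarrow\emptyset$, for all occupied cells $z$ and headings $e$\;
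$\Cost(z(\xin))\leftarrow0$\;
\While{some unsettled cell has finite $\Cost$}{
 $m\leftarrow$ an unsettled cell of least $\Cost$; mark $m$ as settled\;
 \ForEach{heading $e$}{
  \ForEach{narrow ray $(m,y)$ of heading $e$ and level at most $j_0$}{
   $\Shoot(m,y,e)$\;}
  \If{$\Inc(m,e)\ne\emptyset$}{
   $x'\leftarrow$ a minimizer of $\Cost(x)+c[x,m]$ over $x\in\Inc(m,e)$\;
   \ForEach{$x\in\Inc(m,e)$ with $\|x-x'\|\le B$}{
    \ForEach{continuation $(x,y)$ of $(x,m)$}{$\Shoot(x,y,e)$\;}
   }
  }
 }
}
\Return the tree on the representatives of the settled cells defined by $\mathtt{Parent}$\;
\caption{DRT$^*(S,h)$}\label{alg:drt}
\end{algorithm}

\begin{algorithm}[ht]
\If{every $w\in\Fan(y,e)$ is occupied and satisfies $\mathtt{CollisionFree}(p_x,p_w)$}{
 \ForEach{unsettled $w\in\Fan(y,e)$ with $\Cost(x)+c[x,w]<\Cost(w)$}{
  $\Cost(w)\leftarrow\Cost(x)+c[x,w]$; $\mathtt{Parent}(w)\leftarrow x$\;}
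 \If{$(x,y)$ is extendable}{$\Inc(y,e)\leftarrow\Inc(y,e)\cup\{x\}$\;}
}
\caption{$\Shoot(x,y,e)$}\label{alg:shoot}
\end{algorithm}

Every ray that is shot starts at a settled cell, whose cost no longer changes. The output is therefore a tree of collision-free edges rooted at $\xin$, and $\Cost(z)$ is the cost of the tree path to $p_z$.

When DRT$^*$ is run on $n\ge2$ random samples, the spacing is
\[
h_n=(3\log n/n)^{1/d}.
\]
No parameter depends on the obstacles or on $f$. For an anytime version, run the algorithm whenever $n$ is a power of two, and keep the best solution so far. The guarantees below then apply at the most recent power of two, and the total work grows by a constant factor.

\section{Analysis}\label{sec:analysis}

\subsection{Asymptotic Optimality}

\subsubsection{Existing algorithms}

The first result is a benchmark, obtained by routine first-moment estimates.

\begin{theorem}[Error of existing roadmaps]\label{thm:existing}
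Consider the regular problem with $\Xf=[0,1]^d$, $\xin=(\frac14,\dots,\frac14)$, $\Xg=(\frac34,1)^d$ and $f\equiv1$.
\begin{enumerate}
\item[(a)] For any planner whose solution ends at one of the $n$ samples,
$\mathbb P(Y_n\le c^*+\eps)\le n(\sqrt d\,\eps)^d$.
\item[(b)] For sPRM with any radius $r$,
\[
\mathbb P\Big(Y_n\le c^*+\frac{c^*}{2\pi}(30\,nr^d)^{-2/(d-1)}\Big)\le\frac14 .
\]
\end{enumerate}
Consequently, to have error at most $\eps$ with probability $1/2$, as $\eps\to0$, sPRM must test $\Omega(\eps^{-(3d-1)/2})$ pairs in expectation, and PRM$^*$ needs $\exp(\Omega(\eps^{-(d-1)/2}))$ samples.
\end{theorem}

\begin{proof}
Let $u=(1,\dots,1)/\sqrt d$. A point $y$ in the closure of the goal equals $(\frac34,\dots,\frac34)+v$ with $v\ge0$, and $u\cdot(y-\xin)=c^*+\|v\|_1/\sqrt d$. A path of length at most $c^*+\eps$ can end at $y$ only if $v\in[0,\sqrt d\,\eps]^d$. The union bound gives (a).

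For (b), define $\beta$ by $\beta r=2\pi(30\,nr^d)^{2/(d-1)}$. If $\|v\|\le r$ and $v_\perp$ is the component of $v$ orthogonal to $u$, then $\|v\|-u\cdot v\ge\|v_\perp\|^2/(2r)$. Therefore
\[
n\int_{\|v\|\le r}\exp\big(-\beta(\|v\|-u\cdot v)\big)\,dv\le 2nr\,(2\pi r/\beta)^{(d-1)/2}=\frac1{15}.
\]
Give a simple roadmap path from $\xin$ with steps $v_1,\dots,v_k$ the weight $\exp(-\beta\sum_i(\|v_i\|-u\cdot v_i))$. The expected total weight of such paths with $k$ steps is at most $15^{-k}$. A feasible path has $k\ge c^*/r$ steps. If its length is at most $c^*+c^*/(\beta r)$, its weight is at least $\exp(-c^*/r)\ge\exp(-k)$. By Markov's inequality, such a path exists with probability at most $\sum_{k\ge1}\exp(k)15^{-k}<1/4$.

Error at most $\eps$ with probability $1/2$ thus requires both $n=\Omega(\eps^{-d})$ and $nr^d=\Omega(\eps^{-(d-1)/2})$. One may assume $r\le\sqrt d$, and then the expected number of tested pairs is $\Omega(n^2r^d)$. For PRM$^*$, $nr^d=\gamma^d\log n$.
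\end{proof}

\subsubsection{Proposed algorithm}

The main theorem is deterministic, and its constants do not depend on the obstacles. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Accuracy of DRT$^*$]\label{thm:main}
Under Assumption~\ref{ass:cost}, there are constants $C_0,h_0>0$, depending only on $d$, $\bar f$ and $\Lambda$, with the following property. Let $h\le h_0$, let $\delta=C_0h\log(1/h)$, and let $S$ be $h$-covering. Then, for every path $\sigma$ that starts at $\xin$ and has clearance $\delta$, DRT$^*(S,h)$ ends with
\[
\Cost\big(z(\sigma(1))\big)\le(1+\delta)\,c(\sigma)+\delta .
\]
In particular, the best solution in the tree costs at most $(1+\delta)c^*_\delta+\delta$.
\end{theorem}

To deduce a rate of convergence, one needs to know the price of clearance.

\begin{lemma}\label{lem:regular}
For a regular problem, $c^*_\delta\le c^*+O(\delta)$ as $\delta\to0$.
\end{lemma}

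\begin{proof}
Near each boundary point, $\Xf$ is the region above a Lipschitz graph. By compactness there are finitely many open sets $O_i$ covering $\Xf$, vectors $v_i$ of norm at most one, and constants $\kappa,t_0\in(0,1]$, such that
\[
x+t(v_i+\zeta)\in\Xf\qquad\text{for }x\in\Xf\cap O_i,\quad 0\le t\le t_0,\quad\|\zeta\|\le\kappa .
\]
Here $v_i$ is the upward direction of the graph, or zero if $O_i$ is away from the boundary. Let $(\psi_i)$ be a smooth partition of unity on $\Xf$ with compact supports in the sets $O_i$, and put $V=\sum_i\psi_iv_i$. Starting at $x\in\Xf$, take the steps $t\psi_i(x)(v_i+\zeta)$ one after another. If $t$ is small, uniformly in $x$, the intermediate points remain in each $O_i$ with $\psi_i(x)>0$. So the ball of radius $\kappa t$ around $x+tV(x)$ lies in $\Xf$.

Take a feasible path of cost at most $c^*+t$. Since the goal is convex and contains a ball, the path can be extended by a segment of length $O(t)$ to a point whose closed $2t$-ball lies in $\Xg$. Apply the map $x\mapsto x+tV(x)$, and prepend the segment from $\xin$ to $\xin+tV(\xin)$. For small $t$ the result has clearance $\kappa t$, and the $\kappa t$-ball around its endpoint lies in $\Xg$. Its cost is $c^*+O(t)$, because $V$ and $f$ are Lipschitz. Set $t=\delta/\kappa$.
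\end{proof}

\begin{theorem}[Asymptotic optimality and rate of DRT$^*$]\label{thm:rate}
Let Assumption~\ref{ass:cost} hold. Run DRT$^*$ on $n$ random samples with spacing $h_n$, and let
\[
\delta_n=C_0h_n\log(1/h_n)=O\big(n^{-1/d}\log^{1+1/d}n\big).
\]
\begin{enumerate}
\item[(a)] For every problem and all large $n$, the bound $Y_n\le(1+\delta_n)c^*_{\delta_n}+\delta_n$ holds with probability at least $1-n^{-2}$. Almost surely, it holds for all large $n$.
\item[(b)] DRT$^*$ is probabilistically complete and asymptotically optimal.
\item[(c)] For every regular problem there is a deterministic constant $C$ such that, almost surely, for all large $n$,
\[
0\le Y_n-c^*\le C\,n^{-1/d}\log^{1+1/d}n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
At most $h_n^{-d}\le n$ cells are contained in $\Xf$. Since $\Xf$ has volume at most one, each of them is missed by all samples with probability at most $\exp(-nh_n^d)=n^{-3}$. The samples are therefore $h_n$-covering with probability at least $1-n^{-2}$. Theorem~\ref{thm:main} and the Borel--Cantelli lemma give (a).

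A feasible path with positive clearance can be extended into the open set $\Xg$ by an arbitrarily short segment, keeping positive clearance. Hence $\lim_{\delta\to0}c^*_\delta$ is finite for robustly feasible problems, and equals $c^*$ for robustly optimal ones. Since $Y_n\ge c^*$, part (b) follows from (a). Part (c) follows from (a) and Lemma~\ref{lem:regular}.
\end{proof}

By Theorem~\ref{thm:existing}(a), the exponent $1/d$ in part (c) cannot be improved, even by testing all pairs of samples.

\subsection{Computational Complexity}

An \emph{operation} is an arithmetic step (including rounding), a comparison, a memory access, a draw of a sample, an evaluation of the cost of a segment, or a collision check.

\begin{theorem}[Complexity of DRT$^*$]\label{thm:complexity}
For every problem, every set $S\subset\Xf$ of $n$ points, and every $h\le1/2$, DRT$^*(S,h)$ makes $O(h^{-d})$ collision checks and performs $O(n+h^{-d}\log(1/h))$ operations. It uses $O(h^{-d})$ memory besides its input. For $h=h_n$ these bounds are $O(n/\log n)$, $O(n)$ and $O(n/\log n)$, respectively. The constants depend only on $d$.
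\end{theorem}

\begin{proof}
There are $O(h^{-d})$ cells that meet the cube, and one pass through $S$ selects their representatives. Each cell is settled at most once. For each heading, it then shoots $O(1)$ rays of level at most $j_0$, and at most $(2B+1)^d2^d$ continuations. There are thus $O(h^{-d})$ shots. Each makes at most $2d-1$ collision checks and cost updates, and adds at most one entry to the sets $\Inc$. No ray is shot twice with the same heading, since a continuation determines the ray that it continues. So these sets can be stored as lists. Each list is read only when its cell is settled. With a binary heap, each cost update and each selection of $m$ takes $O(\log(1/h))$ operations.
\end{proof}

Taking $S$ to be the set of free cell centers gives a deterministic planner. For small $\delta$, it returns a solution of cost at most $(1+\delta)c^*_\delta+\delta$ after $O(\delta^{-d}\log^d(1/\delta))$ point and segment tests. A counting argument shows that feasibility alone is almost as expensive.

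\begin{theorem}[Cost of feasibility]\label{thm:queries}
Consider a possibly randomized algorithm that learns about $\Xf$ only through at most $q$ adaptive yes/no queries. Suppose it returns a feasible path with probability at least $1/2$ on every problem with $c^*_\delta<\infty$. Then $q=\Omega(\delta^{-d})$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Let $k=\lfloor1/(20\delta)\rfloor$. Divide the unit cube into $k^d$ cubes of side $s=1/k$, ordered so that consecutive cubes share a facet. In each, place a concentric cubical room of side $s/2$. Between the facing sides of each two consecutive rooms, mark two disjoint straight corridors. Their cross-sections are cubes of side $s/8$ in the relative interiors of those sides. Let $\Xf$ consist of the rooms and one corridor from each pair. The start is the center of the first room, and the goal is the interior of the last.

This gives $2^{k^d-1}$ problems, each with $c^*_\delta<\infty$. A path feasible for one of them passes through all its corridors, and so is infeasible for all the others. Once its random choices are fixed, the algorithm has at most $2^q$ possible outputs. On a uniformly chosen problem it therefore succeeds with probability at most $2^{q-k^d+1}$. Hence $q\ge k^d-2$.
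\end{proof}

\section{Conclusion}\label{sec:concl}

\citet{KF11} showed that convergence to the optimum adds little to the work done per sample. For single-query problems in fixed dimension, with Lipschitz line-integral costs, the same is true of the total work needed for a given accuracy. Matching every path of clearance $\delta$ to within error $\delta$ costs only a polylogarithmic factor more, in the worst case, than finding any path at that clearance.

The results have limitations. The class of costs is smaller than that of \citet{KF11}. The constants are large and grow like $d^{O(d)}$, and no claim is made about practical performance. The anytime version rebuilds its tree at powers of two instead of updating it after each sample. It remains open whether the logarithmic factors can be removed, and whether the pruning rule extends to systems with differential constraints.

\appendix
\section*{Appendix}

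\section{Proof of Theorem~\ref{thm:main} (Accuracy of DRT$^*$)}\label{app:main}

\subsection{Outline of the proof}

The central step shows that the algorithm does as well as if it had shot every narrow ray with enough clearance (Lemma~\ref{lem:key}). If such a ray is pruned on its way, then a leader meets it at a definite angle. Cutting the resulting corner, through a cell of the leader's fan, saves enough to pay for finishing the trip with rays of lower level.

Next, a polygonal path is approximated by a chain of narrow rays, at a loss proportional to its total turning (Lemma~\ref{lem:polygon}). Finally, any path can be replaced by a polygonal path with somewhat less clearance, whose saving in cost pays for its turning (Lemma~\ref{lem:straighten}).

\subsection{Notation and elementary estimates}

Throughout the Appendix, space is scaled by $N=1/h$. Cells become unit cubes centered at the points of $\Z^d$, so that $\|p_z-z\|\le\sqrt d/2$ and $\Xf\subseteq[0,N]^d$. Costs are multiplied by $N$, and $f$ has Lipschitz constant $\lambda=\Lambda h$. Constants in $O(\cdot)$ depend only on $d$. By the choice of $h_0$, it may be assumed that $N$ is large and that $\lambda$ is smaller than any given constant depending on $d$. Let $U(z)$ be the final value of $\Cost(z)$, with $U(z)=\infty$ for unoccupied cells.

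For $a\ne0$, the inequality $2\|a\|\|a+v\|\le\|a\|^2+\|a+v\|^2$ gives
\begin{equation}\label{eq:norm}
\|a+v\|\le\|a\|+\frac{a\cdot v}{\|a\|}+\frac{\|v\|^2}{2\|a\|}.
\end{equation}
If $u,u'$ are unit vectors and $e\cdot u,\;e\cdot u'\ge1/t>0$ for a heading $e$, then
\begin{equation}\label{eq:slope}
\Big\|\frac{u}{e\cdot u}-\frac{u'}{e\cdot u'}\Big\|\le(t+t^2)\|u-u'\|\le2t^2\|u-u'\|.
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $L\ge1$. Suppose $\|a-a'\|$ and $\|b-b'\|$ are $O(1)$, and $\|a-o\|$ and $\|b-o\|$ are $O(L)$. Then
\[
c(a',b')-c(a,b)=f(o)\big(\|a'-b'\|-\|a-b\|\big)+O(\lambda L).
\]
\end{lemma}

\begin{proof}
Let $\av(a,b)$ be the mean of $f$ on the segment $[a,b]$. Then
\begin{equation}\label{eq:split}
c(a',b')-c(a,b)=\av(a,b)\big(\|a'-b'\|-\|a-b\|\big)+\|a'-b'\|\big(\av(a',b')-\av(a,b)\big).
\end{equation}
In the first term, $\av(a,b)=f(o)+O(\lambda L)$ and the other factor is $O(1)$. In the second term, the factors are $O(L)$ and $O(\lambda)$.
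\end{proof}

\subsection{Geometry of a continuation}

Every ray $(x,y)$ of level $j\ge j_0$ that the algorithm shoots satisfies
\begin{equation}\label{eq:length}
\|y-x\|+\sqrt d\le(3d+2)\,2^j .
\end{equation}
Indeed, this holds for narrow rays of level $j_0$, and the left side at most doubles under continuation.

\begin{lemma}\label{lem:geometry}
Let $(x,m)$ be an extendable ray of heading $e$ and level $j$ that satisfies \eqref{eq:length}, and let $(x,y)$ be one of its continuations. Put $L=2^j$ and $\phi=f(p_x)$. Each statement below holds provided the cells and fans it involves are occupied.
\begin{enumerate}
\item[(a)] $c[x,m]+c[m,y]\le c[x,y]+5d\,\phi/L+O(\lambda L)$.
\item[(b)] $c[x,w]\ge c[x,m]+\phi$ for every $w\in\Fan(y,e)$.
\item[(c)] Let $(x',m)$ be another ray of heading $e$ and level $j$ that satisfies \eqref{eq:length}, with $\|x-x'\|>B$. Then some $w\in\Fan(m,e)$ satisfies
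\[
c[x',w]+c[w,y]\le c[x',m]+c[m,y]-10d\,\phi/L+O(\lambda L).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All points below are within $O(L)$ of $p_x$, so Lemma~\ref{lem:perturb} applies with $o=p_x$. Recall that $L\ge8K$.

(a) Let $q$ be the midpoint of $[p_x,p_y]$, so that $c[x,y]=c(p_x,q)+c(q,p_y)$. Both halves have length at least $L-\frac12\ge L/2$, and $\|p_m-q\|\le\frac32\sqrt d$. Move $q$ to $p_m$, and apply \eqref{eq:norm} to both halves. The linear terms cancel, so the total length increases by at most $9d/(2L)$. Lemma~\ref{lem:perturb} gives the claim.

(b) Let $q$ be the midpoint of $[p_x,p_w]$. Then $\|q-p_m\|\le K/2+\frac32\sqrt d\le K$, and Lemma~\ref{lem:perturb} gives
\[
c(p_x,q)\ge c[x,m]-K\phi-O(\lambda L).
\]
The segment $[q,p_w]$ has length at least $L-\frac12\ge L/2+(K+1)$. The mean of $f$ on it is at least $1$, and is also at least $\phi-O(\lambda L)$. Hence
\[
c(q,p_w)\ge L/2+(K+1)\phi-O(\lambda L).
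\]
Add the two bounds. Since $\lambda$ is small, $L/2-O(\lambda L)\ge0$.

(c) Let $a=p_y-p_m$ and $a'=p_m-p_{x'}$, with unit directions $u$ and $u'$, and put $g=u'-u$. Both $a$ and $a'$ have norm at most $(3d+3)L$, and $e$-component in $[L-1,L+1]$. So $e\cdot u$ and $e\cdot u'$ are at least $1/(6d+6)\ge1/T$.

First, $g$ is bounded below. Since $y=2m-x+\xi$, the vector $a-a'$ differs from $x'-x$ by at most $3\sqrt d$. Write $a=(e\cdot a)\,u/(e\cdot u)$, and similarly for $a'$. By \eqref{eq:slope},
\[
B-3\sqrt d\le\|a-a'\|\le2T+4T^2L\|g\|.
\]
As $B=40T^2K^2$, it follows that $\|g\|\ge9K^2/L$.

Next, a cell of the fan is chosen. Let $g_\perp$ be the component of $g$ orthogonal to $e$. From $g\cdot(u+u')=0$ and $e\cdot(u+u')\ge2/T$, one gets $|g\cdot e|\le T\|g_\perp\|$, and so $\|g\|\le2T\|g_\perp\|$. Hence some heading $e'$ orthogonal to $e$ satisfies $g\cdot e'\le-\|g\|/(2T\sqrt d)$. Take $w=m+Ke'$ and $v=p_w-p_m$. Then $\|v-Ke'\|\le\sqrt d$ and $\|v\|\le2K$. Since $K=4dT$,
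\[
g\cdot v\le-\frac{K\|g\|}{2T\sqrt d}+\sqrt d\,\|g\|\le-\|g\|.
\]
Now apply \eqref{eq:norm} twice, using $\|a\|,\|a'\|\ge L/2$:
\[
\|a'+v\|+\|a-v\|-\|a'\|-\|a\|\le g\cdot v+\frac{2\|v\|^2}{L}\le-\frac{9K^2}{L}+\frac{8K^2}{L}\le-\frac{10d}{L}.
\]
Here $a'+v=p_w-p_{x'}$ and $a-v=p_y-p_w$. Lemma~\ref{lem:perturb} converts this into the stated bound on costs.
\end{proof}

\subsection{The order in which cells are settled}

A long edge is created well after its first endpoint is settled. The next lemma shows that it is nevertheless created in time to take effect.

\begin{lemma}\label{lem:order}
Suppose a ray $(x,y)$ of heading $e$ is shot successfully.
\begin{enumerate}
\item[(a)] $U(w)\le U(x)+c[x,w]$ for every $w\in\Fan(y,e)$.
\item[(b)] If the ray has level at least $j_0$, and $y$ is already settled at the time of the shot, then $U(y)\le U(x)+c[x,y]-f(p_x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
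Let $m$ be the cell being processed when the shot occurs, and let $w\in\Fan(y,e)$. It is shown first that
\begin{equation}\label{eq:margin}
U(x)+c[x,w]\ge
\begin{cases}
U(m)&\text{if the level is less than }j_0,\\
U(m)+f(p_x)&\text{otherwise.}
\end{cases}
\end{equation}
If the level is at most $j_0$, then $x=m$, which settles the first case. At level $j_0$ the segment $[p_x,p_w]$ has length at least two. On its initial part of length two, $f\ge f(p_x)-2\lambda\ge f(p_x)/2$. So $c[x,w]\ge f(p_x)$.

At a higher level, $(x,y)$ continues a ray $(x,m)$ that was shot successfully before $m$ was settled. (No ray shot during the processing of $m$ ends at $m$.) Thus $U(m)\le U(x)+c[x,m]$, and Lemma~\ref{lem:geometry}(b) gives \eqref{eq:margin}.

By \eqref{eq:margin}, every value offered while $m$ is processed is at least $U(m)$. Cells are therefore settled in nondecreasing order of $U$. If $w$ is unsettled at the time of the shot, the update in $\Shoot$ gives (a). If it is settled, then $U(w)\le U(m)$, and \eqref{eq:margin} gives (a). The same argument with $w=y$ gives (b).
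\end{proof}

\subsection{The effect of pruning}

Call a ray $(x,y)$ of level $j$ \emph{admissible} if it is narrow and the segment $[x,y]$ has clearance $2K(j+1)$.

\begin{lemma}\label{lem:key}
There is a constant $C_1$, depending only on $d$, such that every admissible ray $(x,y)$ of level $j$ satisfies
\[
U(y)\le U(x)+c[x,y]+C_1\lambda\,j\,2^j .
\]
\end{lemma}

For path length, $\lambda=0$, and the inequality has no error term.

\begin{proof}
Let $e$ be the heading, and assume $U(x)<\infty$, so that $x$ is eventually settled. Let $W$ be the closed $2K$-neighborhood of $[x,y]$. It is convex and lies in $\Xf$. Since $S$ is $h$-covering, every cell contained in $W$ is occupied. If $y'\in\Z^d$ is within $\sqrt d$ of $[x,y]$, then the cell $x$ and all cells of $\Fan(y',e)$ lie in $W$. Any shot of $(x,y')$ therefore succeeds.

The proof is by induction on $j$. If $j\le j_0$, the ray is shot when $x$ is settled, and Lemma~\ref{lem:order}(a) applies. Let $j>j_0$, and define
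\[
y_k=x+\big\lfloor2^{k-j}(y-x)\big\rfloor,\qquad j_0\le k\le j,
\]
with the floor taken in each coordinate. Then $y_j=y$, and each $y_k$ is within $\sqrt d$ of $[x,y]$. The pair $(x,y_k)$ is a ray of heading $e$ and level $k$. For $k<j$ it is extendable, and $(x,y_{k+1})$ is one of its continuations. Moreover,
\[
\|y_{j_0}-x\|\le3d\,2^{j_0}+2^{j_0-1}+\sqrt d ,
\]
so $(x,y_{j_0})$ is narrow, and is shot when $x$ is settled.

Let $i$ be the largest index for which $(x,y_i)$ is shot with heading $e$. If $i=j$, Lemma~\ref{lem:order}(a) completes the proof. Otherwise put $m=y_i$, $L=2^i$ and $\phi=f(p_x)$. The claim is that some $w\in\Fan(m,e)$ satisfies
\begin{equation}\label{eq:gain}
U(w)+c[w,y_{i+1}]\le U(x)+c[x,m]+c[m,y_{i+1}]-\frac{10d\,\phi}{L}+O(\lambda L).
\end{equation}

\emph{Case 1: $m$ is already settled when $(x,m)$ is shot.} Lemma~\ref{lem:order}(b) gives $U(m)\le U(x)+c[x,m]-\phi$. Since $L\ge10d$, inequality \eqref{eq:gain} holds with $w=m$.

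\emph{Case 2: $m$ is not yet settled.} The shot succeeds, so $m$ is settled later, and $x\in\Inc(m,e)$ at that time. Let $(x',m)$ be the leader. It has level $i$, and
\[
U(x')+c[x',m]\le U(x)+c[x,m].
\]
Since $(x,y_{i+1})$ is never shot, $\|x-x'\|>B$. The leader was shot successfully, so Lemma~\ref{lem:order}(a) gives $U(w)\le U(x')+c[x',w]$ for all $w\in\Fan(m,e)$. The cell $w$ provided by Lemma~\ref{lem:geometry}(c) now satisfies \eqref{eq:gain}.

It remains to travel from $w$ to $y$. The pairs
\[
(w,y_{i+1}),\ (y_{i+1},y_{i+2}),\ \dots,\ (y_{j-1},y_j)
\]
are rays of heading $e$ and levels $i,i+1,\dots,j-1$, because $e\cdot w=e\cdot y_i$ and $e\cdot y_k=e\cdot x+2^k$. The one of level $k$ has length at most
\[
2^{k-j}\|y-x\|+\sqrt d+K\le3d\,2^k+2^{j_0-1}+2K\le3d\,2^k+2^{j_0},
\]
so it is narrow. It lies in $W$, so it has clearance $2Kj\ge2K(k+1)$. All these rays are thus admissible. The induction hypothesis and \eqref{eq:gain} give
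\[
U(y)\le U(x)+c[x,y_i]+\sum_{k=i}^{j-1}\big(c[y_k,y_{k+1}]+C_1\lambda k2^k\big)-\frac{10d\,\phi}{L}+O(\lambda L).
\]
The rays $(x,y_k)$ arise from $(x,y_{j_0})$ by continuation, so they satisfy \eqref{eq:length}. Summing Lemma~\ref{lem:geometry}(a) over $k=i,\dots,j-1$ gives
\[
c[x,y_i]+\sum_{k=i}^{j-1}c[y_k,y_{k+1}]\le c[x,y]+\frac{10d\,\phi}{L}+O(\lambda2^j).
\]
The two terms $10d\,\phi/L$ cancel. Since $\sum_{k<j}k2^k\le(j-1)2^j$,
\[
U(y)\le U(x)+c[x,y]+C_1\lambda(j-1)2^j+O(\lambda2^j).
\]
The constant in the last term does not depend on $C_1$. Taking $C_1$ at least that large closes the induction.
\end{proof}

\subsection{Following a polygonal path}

If the sides of a polygonal path $P$ have unit directions $u_0,u_1,\dots$, its \emph{total turning} is $\tau(P)=\sum_{i\ge1}\|u_i-u_{i-1}\|$.

\begin{lemma}\label{lem:polygon}
There is a constant $C_2$, depending only on $d$, such that every polygonal path $P$ from $\xin$ to a point $b$ with clearance $C_2\log N$ satisfies
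\[
U(z(b))\le(1+C_2\lambda\log N)\,c(P)+C_2\bar f\,\big(1+\tau(P)\big).
\]
\end{lemma}

\begin{proof}
Every ray used below is narrow, lies within $O(1)$ of $P$, and has level at most $\log_2N$. If $C_2$ is large, all of them are admissible.

\emph{Short links.} If $a,a'\in P$ and $\|a-a'\|=O(1)$, then $z(a)$ and $z(a')$ are joined by $O(1)$ unit lattice steps. Each step is a narrow ray of level zero. By Lemma~\ref{lem:key},
\begin{equation}\label{eq:link}
U(z(a'))\le U(z(a))+O(\bar f).
\end{equation}

\emph{Monotone arcs.} Cut $P$ into arcs, starting a new arc at the first side whose direction differs by more than $1/(2\sqrt d)$ from the first direction of the current arc. There are at most $1+2\sqrt d\,\tau(P)$ arcs. For each arc there is a heading $e$ such that $e\cdot u\ge1/(2\sqrt d)$ for all its directions $u$.

Fix an arc, and parametrize it as $\gamma:[\alpha,\beta]\to\R^d$ with $e\cdot\gamma(t)=t$. Then $1\le\|\gamma'\|\le2\sqrt d$. For $J=[s,t]$, let $\nu(J)$ be the sum of the norms of the jumps of $\gamma'$ in $(s,t]$. Let $\nu_\gamma$ be this sum over the whole arc. By \eqref{eq:slope}, the sum of $\nu_\gamma$ over all arcs is $O(\tau(P))$. Also $\beta-\alpha\le c(\gamma)$. It therefore suffices to prove
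\begin{equation}\label{eq:arc}
U(z(\gamma(\beta)))\le U(z(\gamma(\alpha)))+c(\gamma)+O\big(\bar f(1+\nu_\gamma)+\lambda(\beta-\alpha)\log N\big).
\end{equation}
If $\beta-\alpha\le2$, this follows from \eqref{eq:link}. Assume otherwise.

\emph{A dyadic partition.} Dyadic intervals are those of the form $[k2^j,(k+1)2^j]$, with $k\in\Z$ and $j\ge0$. Call a dyadic interval $H\subseteq[\alpha,\beta]$ \emph{heavy} if $|H|\ge2$ and $\nu(H)>1/|H|$. Partition $[\lceil\alpha\rceil,\lfloor\beta\rfloor]$ into its maximal dyadic subintervals, of which there are at most two of each length. Halve heavy intervals until none remains, and call the resulting partition $\mathcal J$.

Each heavy interval contains a minimal one, and the minimal ones have disjoint interiors. Summing a geometric series over the ancestors of each minimal heavy interval gives $\sum_{H\text{ heavy}}1/|H|\le2\nu_\gamma$. Each member of $\mathcal J$ belongs to the initial partition or is half of a heavy interval. Hence
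\begin{equation}\label{eq:sum}
\sum_{J\in\mathcal J}\frac1{|J|}\le4+8\nu_\gamma .
\end{equation}

\emph{Chords.} Fix $J=[s,t]\in\mathcal J$. Let $\chi$ be the affine function on $J$ that agrees with $\gamma$ at $s$ and $t$. Let $u_J$ be its unit direction, and put $f_J=f(\gamma(s))$. Since $J$ is not heavy, $\|\chi'-\gamma'\|=O(1/|J|)$ and $\|\chi-\gamma\|=O(1)$ on $J$. Now
\begin{align*}
c(\chi)-c(\gamma|_J)={}&\int_J\big(f(\chi)-f(\gamma)\big)\|\chi'\|+\int_J\big(f(\gamma)-f_J\big)\big(\|\chi'\|-\|\gamma'\|\big)\\
&+f_J\int_J\big(\|\chi'\|-\|\gamma'\|\big).
\end{align*}
The first two integrals are $O(\lambda|J|)$. The third is nonpositive, since a chord is no longer than its arc.

\emph{Rounding.} For an integer $t\in[\alpha,\beta]$, put $z_t=z(\gamma(t))$ and $v_t=p_{z_t}-\gamma(t)$. Then $e\cdot z_t=t$ and $\|v_t\|\le\sqrt d$. For $J=[s,t]\in\mathcal J$, the pair $(z_s,z_t)$ is a ray of level $\log_2|J|$. It is narrow, because $\|z_t-z_s\|\le2\sqrt d\,|J|+\sqrt d\le3d|J|$. Lemma~\ref{lem:perturb}, inequality \eqref{eq:norm} and the chord estimate give
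\begin{equation}\label{eq:round}
c[z_s,z_t]\le c(\gamma|_J)+f_J\,u_J\cdot(v_t-v_s)+O\big(\bar f/|J|+\lambda|J|\big).
\end{equation}
Let $J'$ be the interval following $J$. The means of $\gamma'$ over $J$ and $J'$ have norm at least one, and differ by at most $\nu(J)+\nu(J')$. So $\|u_{J'}-u_J\|\le\nu(J)+\nu(J')$. Also $|f_{J'}-f_J|=O(\lambda|J|)$. Summation by parts yields
\[
\sum_{J=[s,t]\in\mathcal J}f_J\,u_J\cdot(v_t-v_s)\le\sqrt d\,\Big(2\bar f+\sum\|f_{J'}u_{J'}-f_Ju_J\|\Big)=O\big(\bar f(1+\nu_\gamma)+\lambda(\beta-\alpha)\big),
\]
where the inner sum is over consecutive pairs $J,J'$.

Apply Lemma~\ref{lem:key} to the rays $(z_s,z_t)$ in order. Its error terms add up to $O(\lambda(\beta-\alpha)\log N)$. Sum \eqref{eq:round}, using \eqref{eq:sum} and the last display, and apply \eqref{eq:link} at both ends of the arc. This proves \eqref{eq:arc}.
\end{proof}

\subsection{Trading clearance for turning}

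\begin{lemma}\label{lem:straighten}
Let $A,D>0$, and let $P_0$ be a polygonal path with clearance $2D$, where $D>A\log(c(P_0)+1)$. Then some polygonal path $P$ with the same endpoints and with clearance $D$ satisfies
\[
c(P)+A\,\tau(P)\le(1+2A\lambda)\,c(P_0)+1 .
\]
\end{lemma}

\begin{proof}
For $s\in[D,2D]$, consider the polygonal paths that have clearance $s$, the same endpoints as $P_0$, and no more sides than $P_0$. Let $F(s)$ be their least cost. It is attained, because $\Xf$ is compact. The function $F$ is nondecreasing, and $F(2D)\le c(P_0)$.

Put $G(s)=F(2D)-F(s)+1$. Since $-\log G$ is nondecreasing,
\[
\int_D^{2D}\frac{F'(s)}{G(s)}\,ds\le\log G(D)\le\log(c(P_0)+1)<\frac DA .
\]
So there is a point $s\in(D,2D)$ at which $F$ is differentiable and $AF'(s)\le G(s)$. Let $P$ attain $F(s)$. After deleting sides of length zero, let its vertices be $q_0,\dots,q_k$, and let the side $[q_i,q_{i+1}]$ have length $\ell_i$ and direction $u_i$.

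At an interior vertex with $u_i\ne u_{i-1}$, put $v_i=(u_i-u_{i-1})/\|u_i-u_{i-1}\|$. At all other vertices put $v_i=0$. Moving each $q_i$ to $q_i+\eps v_i$ gives a path with clearance $s-\eps$. By \eqref{eq:split}, the cost of side $i$ increases by at most
\[
\eps\,\av(q_i,q_{i+1})\,u_i\cdot(v_{i+1}-v_i)+\eps\lambda\ell_i+o(\eps).
\]
The mean of $f$ on this side is within $\lambda\ell_i/2$ of its value at either endpoint. So the increase is at most
\[
\eps\big(f(q_{i+1})\,u_i\cdot v_{i+1}-f(q_i)\,u_i\cdot v_i+2\lambda\ell_i\big)+o(\eps).
\]
Sum over $i$. An interior vertex $q_i$ contributes $-\eps f(q_i)\|u_i-u_{i-1}\|$. Since $f\ge1$,
\[
F(s-\eps)\le F(s)-\eps\big(\tau(P)-2\lambda F(s)\big)+o(\eps).
\]
Thus $\tau(P)\le F'(s)+2\lambda F(s)$, and
\[
c(P)+A\tau(P)\le F(s)+G(s)+2A\lambda F(s)\le(1+2A\lambda)F(2D)+1.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

Let $A=C_2\bar f$ and $D=C_3\log N$, where $C_3\ge C_2$ is chosen below in terms of $d$ and $\bar f$. Take $C_0\ge3C_3$. In the scaled units, the path $\sigma$ of Theorem~\ref{thm:main} then has clearance $3D$. Put $b=\sigma(1)$.

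Two polygonal paths from $\xin$ to $b$ with clearance $2D$ are available. The first is a sufficiently fine polygon inscribed in $\sigma$, of cost at most $c(\sigma)+1$. For the second, choose a chain of distinct cells meeting $\sigma$, leading from $z(\xin)$ to $z(b)$, in which the closures of consecutive cells touch. Join $\xin$ to $b$ through their centers. This path stays within $\sqrt d$ of $\sigma$, and costs $O(\bar fN^d)$.

Let $P_0$ be the cheaper of the two. If $C_3$ is large enough, then $D>A\log(c(P_0)+1)$. Let $P$ be the path given by Lemma~\ref{lem:straighten}. By Lemma~\ref{lem:polygon},
\begin{align*}
U(z(b))&\le(1+C_2\lambda\log N)\big(c(P)+A\tau(P)\big)+A\\
&\le(1+C_2\lambda\log N)\Big((1+2A\lambda)\big(c(\sigma)+1\big)+1\Big)+A .
\end{align*}
Multiply by $h$ to return to the original units, and substitute $\lambda=\Lambda h$. For small $h$ this gives
\[
\Cost(z(b))\le\big(1+C_4h\log(1/h)\big)\,c(\sigma)+C_4h ,
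\]
where $C_4$ depends only on $d$, $\bar f$ and $\Lambda$. Taking $C_0\ge\max\{3C_3,C_4,\sqrt d\}$ proves the first assertion of the theorem.

Finally, $\|p_{z(b)}-b\|\le\sqrt d\,h\le\delta$. If the closed $\delta$-ball around $b$ lies in $\Xg$, the tree path to $p_{z(b)}$ is therefore feasible. Taking the infimum over such paths $\sigma$ proves the second assertion.\qed

\end{document}
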